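# The Exact Rationality Threshold for SIS Epidemic Eradication under Logit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a susceptible-infected-susceptible (SIS) epidemic in which individuals decide on social distancing by logit learning. We assume that the basic reproduction number lies between 1 and 2, and that not distancing is strictly dominant when nobody is infected. Under a further payoff inequality, Maitra, Paarporn and Eksin showed that the disease-free equilibrium is locally stable when rationality is below a threshold. We remove that inequality and determine exactly when the equilibrium is globally stable. The answer is a second threshold, which can be an arbitrarily small fraction of the local one. Between the two thresholds the system is bistable and every trajectory converges. We also settle the non-hyperbolic case at the local threshold and prove persistence above it. For strongly connected networks of heterogeneous communities, each playing its own game, we find the exact threshold for eradication under all levels of under-reporting. Finally, in a single finite population that starts infected and not distancing, the extinction time changes from logarithmic to exponential in the population size at the new threshold.

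## I. Introduction

The success of a health recommendation depends on how many people follow it. Compliance responds to the level of infection, and infection responds to compliance. Because of this feedback, a population that repels a few imported cases may still be unable to end an established epidemic. The first property is local stability of the disease-free state. Eradication from an arbitrary state is a question of global stability.

Population games [1] and feedback-evolving games [2] are standard models of this coupling. SIS epidemics with imitative learners were analyzed in [3], [4]. Logit learning was studied for environmental feedback in [5] and for fixed two-action games in [6], and perturbed best responses in epidemic population games in [7]. Bistability is known in other SIS models, through backward bifurcation [8] or behavioral contagion [9]. For networks without behavior, the local and global thresholds coincide [10]. For networks coupled with opinions, sufficient spectral conditions for eradication appear in [11], [12].

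The closest work is that of Maitra, Paarporn and Eksin [13], whose model we use. Their Theorem 1 assumes $1<\mathcal R_0<2$ and a payoff inequality $\delta_{TR1}\ge\delta_{PS1}$. It states that the disease-free equilibrium is locally asymptotically stable when the rationality $\sigma$ is below an explicit value $\sigma^{\rm TH}$, and unstable above it. The case $\sigma=\sigma^{\rm TH}$ is left open there, and global stability is not addressed.

We therefore ask: *for which levels of rationality is the infection eradicated from every initial state?* For $1<\mathcal R_0<2$ and all payoffs admitted by the model, we obtain the following.

- Theorem 1 gives the exact global threshold $\sigma^{\rm ER}\le\sigma^{\rm TH}$. It also describes the dynamics between the thresholds, decides global stability at the first and local stability at the second, and proves uniform persistence above $\sigma^{\rm TH}$. The ratio $\sigma^{\rm ER}/\sigma^{\rm TH}$ can be arbitrarily small even under the hypotheses of [13].
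- Theorem 2 treats strongly connected networks with games played inside communities. It gives the exact threshold for global stability under all levels of under-reporting. For several classes of networks, but not for all, this threshold is also exact under full reporting.
- Theorem 3 treats a single population of $N$ individuals who start infected and not distancing. Extinction takes time of order $\ln N$ below $\sigma^{\rm ER}$, and time at least exponential in $N$ above it.

The coupled system is not monotone in general. We bound it by a monotone map, in the spirit of the fluctuation method [14] and of monotone embeddings [15]. Such bounds usually give only sufficient conditions. Here the bound is attained by an equilibrium, which makes the conditions necessary as well.

Section II presents the models and Section III characterizes their equilibria. Section IV constructs the monotone bound. The main theorems are in Section V, followed by examples in Section VI and open questions in Section VII.

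## II. Coupled Epidemic and Learning Dynamics

Let $I$ be the infected fraction, and $x$ the fraction that *cooperates* by distancing. The others *defect*. As in [13], the payoff matrix interpolates linearly between entries $(R_1,S_1,T_1,P_1)$ at $I=0$ and $(R_0,S_0,T_0,P_0)$ at $I=1$. We write
$$a=T_1-R_1,\quad b=P_1-S_1,\quad c=T_0-R_0,\quad d=P_0-S_0$$
for the quantities called $\delta_{TR1},\delta_{PS1},\delta_{TR0},\delta_{PS0}$ there. Our only payoff assumption is the standing one of that model: $a,b>0$. The advantage of defection is
$$\Delta\mathcal U(x,I)=ax+b(1-x)+I\,k(x),\qquad k(x):=(c-a)x+(d-b)(1-x).\tag{1}$$
For rationality $\sigma\in[0,\infty)$, put $\ell(s)=1/(1+e^s)$ and $f(x,I)=\ell(\sigma\Delta\mathcal U(x,I))-x$. With transmission rate $\beta>0$ and recovery rate $\gamma>0$, the dynamics are
$$\dot I=\beta(1-x)I(1-I)-\gamma I,\qquad \dot x=f(x,I).\tag{2}$$

We also consider $n$ communities. Community $i$ has payoffs $a_i,b_i>0$ and $c_i,d_i\in\mathbb R$, which define $\Delta\mathcal U_i$, $k_i$ and $f_i$. It evolves by
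$$\dot I_i=(1-I_i)\sum_j\beta_{ij}(1-x_j)I_j-\gamma_iI_i,\qquad \dot x_i=\eta_if_i\big(x_i,\;r_i(MI)_i\big).\tag{3}$$
The contact matrix $B=(\beta_{ij})$ is nonnegative, nonzero and irreducible, and $\gamma_i,\eta_i>0$. The row-stochastic matrix $M$ specifies whose prevalence each community observes. The factor $r_i\in[0,1]$ is the share of that prevalence which is reported, and $r=\mathbf 1$ is *full reporting*. System (2) is the case $n=1$, $\eta_1=r_1=1$.

Set $D=\operatorname{diag}(\gamma_i)$ and $K(x)=D^{-1}B\operatorname{diag}(1-x_i)$. The basic reproduction number is the spectral radius $\mathcal R_0=\rho(K(0))$, which equals $\beta/\gamma$ for (2).

The vector field does not point outward on any face of $\Gamma=[0,1]^{2n}$, so $\Gamma$ is positively invariant. We denote the flow by $\Phi_t$ and the 1-norm by $\|\cdot\|$. Vector inequalities are componentwise.

## III. Characterization of Stationary Logit Equilibria

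### A. Definitions

Following [13], a rest point $\mathbf z=(x,I)$ is a *stationary logit equilibrium* (SLE). It is *endemic* if $I\ne0$. Stability is always relative to $\Gamma$. An SLE is *globally asymptotically stable* (GAS) if it is locally asymptotically stable (LAS) and attracts all of $\Gamma$. The infection is *uniformly persistent* if there is $\epsilon>0$ such that $\liminf_{t\to\infty}\|I(t)\|\ge\epsilon$ whenever $I(0)\neq0$.

### B. The disease-free SLE

At $I=0$ the game is a prisoner's dilemma, whose logit fixed point is known to be unique [6, Theorem 4.2]. We need a quantitative version.

**Lemma 1.** *The function $f_i(\cdot,0)$ has exactly one zero $x_i^0$ in $[0,1]$, and*
$$\frac{f_i(x,0)}{x-x_i^0}\le-\frac12\qquad\text{for }x\in[0,1]\setminus\{x_i^0\}.\tag{4}$$
*As $\sigma$ increases from $0$ to $\infty$, $x_i^0$ decreases continuously and strictly from $1/2$ to $0$.*

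*Proof.* The function $\ell$ is convex on $[0,\infty)$, and $\Delta\mathcal U_i(\cdot,0)$ is positive and affine. Hence $f_i(\cdot,0)$ is convex. It is positive at $0$ and at most $-1/2$ at $1$, so it has a zero $x_i^0\in(0,1)$. By convexity, the quotient in (4) is at most $f_i(1,0)/(1-x_i^0)\le-1/2$. This proves (4) and uniqueness.

The zero is simple, so it is continuous in $\sigma$. It decreases strictly because $f_i(x,0)$ does. It equals $1/2$ at $\sigma=0$, and $x_i^0\le\ell(\sigma\min\{a_i,b_i\})\to0$. ∎

Thus $\mathbf z^0=(x^0,0)$ is the only disease-free SLE. By the Perron–Frobenius theorem, $\mathcal R(\sigma):=\rho(K(x^0))$ increases continuously and strictly from $\mathcal R_0/2$ toward $\mathcal R_0$. When $1<\mathcal R_0<2$, we define $\sigma^{\rm TH}>0$ by $\mathcal R(\sigma^{\rm TH})=1$.

**Lemma 2.** *Consider (3) with any $r$. If $\mathcal R(\sigma)<1$, then $\mathbf z^0$ is LAS. If $\mathcal R(\sigma)>1$, there are $\mu,C>0$ and a Lipschitz function $W$ on $\Gamma$ such that $\|I\|/C\le W\le C\|I\|$ and*
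$$\dot W\ge W(\mu-CW)\tag{5}$$
*almost everywhere along trajectories. In that case $\mathbf z^0$ is unstable and the infection is uniformly persistent.*

*Proof.* See the Appendix. ∎

### C. Endemic SLE of a single population

Consider (2) with $1<\mathcal R_0<2$. Put $q=\gamma/\beta$ and $p=1-q\in(0,1/2)$. For $0<x\le p$, define
$$\iota(x)=1-\frac q{1-x},\qquad L(x)=\ln\frac{1-x}x,$$
$$g(x)=\Delta\mathcal U(x,\iota(x))=cx+d(1-x)+q(b-d)+q(a-c)\frac{x}{1-x},$$
and $F=L-\sigma g$. Since $x=\ell(L(x))$,
$$f(x,\iota(x))=\ell(\sigma g(x))-\ell(L(x)),\tag{6}$$
and this has the sign of $F(x)$.

As $\iota(p)=0$, the conditions $F(p)\ge0$, $x^0\ge p$ and $\sigma\le\sigma^{\rm TH}$ are equivalent. In particular $\sigma^{\rm TH}=L(p)/g(p)=\ln(q/p)/(ap+bq)$, the value found in [13]. We define the *eradication threshold*
$$\boxed{\ \sigma^{\rm ER}:=\Big(\max_{0<x\le p}\frac{g(x)}{L(x)}\Big)^{-1}\ }\tag{7}$$
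The maximum exists because $g/L$ tends to $0$ as $x\to0$ and is positive at $p$. Clearly $0<\sigma^{\rm ER}\le\sigma^{\rm TH}$.

**Lemma 3.** *The endemic SLE of (2) are the points $(x,\iota(x))$ with $0<x<p$ and $F(x)=0$. There is none for $\sigma<\sigma^{\rm ER}$, and at least one for $\sigma>\sigma^{\rm ER}$. At $\sigma=\sigma^{\rm ER}$ they correspond to the maximizers in (7) other than $p$. For every $\sigma$, $F$ has at most three zeros in $(0,p]$, counted with multiplicity.*

*Proof.* For $I>0$, the equation $\dot I=0$ means $I=\iota(x)$, so the first claim follows from (6). The claims about $\sigma^{\rm ER}$ follow from (7), the limit $F(0^+)=+\infty$ and the intermediate value theorem. Finally,
$$(1-x)^3F''(x)=x^{-2}-3x^{-1}+2-2\sigma q(a-c).\tag{8}$$
The right side has derivative $(3x-2)/x^3<0$ on $(0,p]$. So $F''$ has at most one zero, counted with multiplicity, and Rolle's theorem gives the last claim. ∎

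## IV. Existence of a Worst-Case SLE

We return to the network (3), with any $\mathcal R_0$. For $J\in[0,1]$, let
$$u_i(J)=\min\{x\in[0,1]:\ f_i(x,0)=0\ \text{ or }\ f_i(x,J)=0\}\le x_i^0.$$
The next lemma shows that $u_i(J)$ is the least stationary cooperation compatible with any perceived prevalence up to $J$.

**Lemma 4.**

*(a) If $x<x_i^0$ and $f_i(x,J)\le0$, then $\sigma k_i(x)>0$. Hence $f_i(x,\cdot)$ has a strictly negative derivative.*

*(b) If $f_i(x,J')=0$ and $0\le J'\le J$, then $x\ge u_i(J)$.*

*(c) The function $u_i$ is nonincreasing in $J$ and in $\sigma$, and right-continuous in $J$.*

*Proof.* (a) By (4), $f_i(x,J)\le0<f_i(x,0)$. Since $\ell$ is decreasing, (1) gives $\sigma Jk_i(x)>0$.

(b) This is clear if $x\ge x_i^0$. Otherwise (a) gives $f_i(x,J)\le0<f_i(0,J)$, so $f_i(\cdot,J)$ has a zero in $(0,x]$.

(c) Monotonicity in $J$ follows from (b). For monotonicity in $\sigma$, let $u=u_i(J)$. If $u=x_i^0$, use Lemma 1. Otherwise $f_i(u,J)=0$ and $u<1/2$, so $\Delta\mathcal U_i(u,J)>0$. Raising $\sigma$ then makes $f_i(u,J)$ negative, which produces a smaller zero.

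If $J_j\downarrow J$, then $u_i(J_j)$ increases to a limit that is at most $u_i(J)$. This limit is a zero of $f_i(\cdot,0)f_i(\cdot,J)$, so it equals $u_i(J)$. ∎

Define $\Psi:[0,1]^n\to[0,1]^n$ by
$$\Psi_i(I)=\frac{h_i(I)}{\gamma_i+h_i(I)},\qquad h_i(I)=\sum_j\beta_{ij}\big(1-u_j((MI)_j)\big)I_j .$$
By Lemma 4(c), $\Psi$ preserves order, is nondecreasing in $\sigma$, and is continuous along decreasing sequences. Hence the iterates $\Psi^j(\mathbf 1)$ decrease to a fixed point $\hat I$, which is nondecreasing in $\sigma$. If $I\le\Psi(I)$, then $I\le\Psi^j(I)\le\Psi^j(\mathbf 1)$ for all $j$. Therefore
$$I\le\Psi(I)\ \Longrightarrow\ I\le\hat I.\tag{9}$$
Put $\hat x_i=u_i((M\hat I)_i)$. The vector $\hat I$ is the exact worst-case long-run prevalence, in all communities at once.

**Proposition 1.**

*(a) The state $(\hat x,\hat I)$ is an SLE of (3) when $r_i=1$ for those $i$ with $\hat x_i<x_i^0$, and $r_i=0$ for the others. If $\hat I\ne0$, then $\rho(K(\hat x))>1$.*

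*(b) For every $r\in[0,1]^n$ and every initial state, $\limsup_{t\to\infty}I_i(t)\le\hat I_i$ for all $i$.*

*(c) If $\hat I=0$, then $\mathbf z^0$ is GAS for every $r$, and convergence is uniform on $\Gamma$.*

*Proof.* (a) The equation $\Psi(\hat I)=\hat I$ reads $\hat I_i=(1-\hat I_i)(K(\hat x)\hat I)_i$, which is $\dot I_i=0$. The definition of $u_i$ gives $\dot x_i=0$ for the stated $r$. If $\hat I\neq0$, then $K(\hat x)\hat I\ge\hat I$, with strict inequality in some coordinate. Multiplying by the positive left Perron vector gives $\rho(K(\hat x))>1$.

(b) The compact sets $\Phi_t(\Gamma)$ decrease to $\Omega=\bigcap_{t\ge0}\Phi_t(\Gamma)$, so they eventually lie in any neighborhood of $\Omega$. Every point of $\Omega$ lies on a trajectory that stays in $\Omega$ for all $t\in\mathbb R$. Consequently, wherever a coordinate attains its maximum or minimum over $\Omega$, its time derivative vanishes.

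Let $\bar I_i=\max_\Omega I_i$ and $\underline x_j=\min_\Omega x_j$. At a minimizer of $x_j$ we have $f_j(\underline x_j,J')=0$ for some $J'\le(M\bar I)_j$. Lemma 4(b) gives
$$\underline x_j\ge u_j((M\bar I)_j).\tag{10}$$
At a maximizer of $I_i$ we then obtain
$$\gamma_i\bar I_i\le(1-\bar I_i)\sum_j\beta_{ij}(1-\underline x_j)\bar I_j\le(1-\bar I_i)h_i(\bar I).\tag{11}$$
Thus $\bar I\le\Psi(\bar I)$, and (9) yields $\bar I\le\hat I$.

(c) Now $I=0$ on $\Omega$. The maximum and minimum of $x_j$ over $\Omega$ are therefore zeros of $f_j(\cdot,0)$, so $\Omega=\{\mathbf z^0\}$. This gives uniform convergence. Together with continuous dependence on initial states over bounded times, it also gives Lyapunov stability. ∎

**Remark 1.** The bound in (b) also holds with delayed or time-varying reports. Let $\bar I_i=\limsup I_i(t)$ and $\underline x_i=\liminf x_i(t)$. Replace $r_i(MI)_i$ by any continuous signal $J_i(t)\in[0,1]$ with $\limsup J_i\le(M\bar I)_i$. A bounded $C^1$ function approaches its upper and lower limits along sequences on which its derivative tends to zero [14]. Passing to the limit along these sequences gives (10) and (11) again.

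**Remark 2.** If $\mathcal R_0\le1$, Proposition 1 shows that $\mathbf z^0$ is GAS for all $\sigma$. If $\mathcal R_0\ge2$, Lemma 2 gives persistence for all $\sigma>0$. A positive finite threshold can thus occur only for $1<\mathcal R_0<2$.

## V. Global Stability of SLE and the Role of Rationality

### A. GAS of $\mathbf z^0$ in a single population

Two constants govern the critical case:
$$\kappa_1=\frac1{pq}+\sigma^{\rm TH}\Big(c-d+\frac{a-c}q\Big),\qquad \kappa_2=\frac{q-p}{p^2}-2\sigma^{\rm TH}(a-c).$$
At $\sigma=\sigma^{\rm TH}$ they equal $-F'(p)$ and $q^2F''(p)$. By Lemma 3, the multiplicity $m$ of the zero $p$ of $F$ is then $1$ if $\kappa_1\ne0$, is $2$ if $\kappa_1=0\ne\kappa_2$, and is $3$ if both vanish.

**Theorem 1.** *Consider (2) with $1<\mathcal R_0<2$, $a,b>0$ and arbitrary $c,d$.*

*(i) The SLE $\mathbf z^0$ is GAS if and only if there is no endemic SLE. Thus it is GAS for $0\le\sigma<\sigma^{\rm ER}$ and is not GAS for $\sigma>\sigma^{\rm ER}$. At $\sigma=\sigma^{\rm ER}$ it is GAS if and only if $p$ is the only maximizer in (7).*

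*(ii) For $\sigma\le\sigma^{\rm TH}$, every trajectory converges to an SLE.*

*(iii) For $\sigma^{\rm ER}<\sigma\le\sigma^{\rm TH}$, the endemic SLE $(x_1,I_1)$ of largest prevalence is a stable node that attracts $[0,x_1]\times[I_1,1]$. If also $\sigma<\sigma^{\rm TH}$, the only other SLE are one endemic saddle and $\mathbf z^0$, which is LAS.*

*(iv) At $\sigma=\sigma^{\rm TH}$, $\mathbf z^0$ is LAS if $\kappa_1>0$, or if $\kappa_1=0$ and $\kappa_2\ge0$. Otherwise it is unstable. In the stable case, $t^{1/m}I(t)$ has a positive finite limit along every trajectory that has $I(0)>0$ and tends to $\mathbf z^0$.*

*(v) For $\sigma>\sigma^{\rm TH}$, $\mathbf z^0$ is unstable and the infection is uniformly persistent.*

*Proof.* (i) An endemic SLE rules out GAS. Conversely, suppose that $\mathbf z^0$ is not GAS. Then $\hat I>0$ by Proposition 1(c). If $\hat x<x^0$, then $(\hat x,\hat I)$ is an endemic SLE of (2) by Proposition 1(a). If $\hat x=x^0$, the same statement gives $\mathcal R(\sigma)>1$. Then $\sigma>\sigma^{\rm TH}\ge\sigma^{\rm ER}$, and Lemma 3 provides an endemic SLE. The remaining claims follow from Lemma 3.

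(ii) Here $x^0\ge p$. Trajectories with $I(0)=0$ converge by (4). Take a nonconstant trajectory with $I(0)>0$, so that $0<I(t)<1$ for $t>0$. We claim that there are no times $0<t_1<t_2$ with $\dot I>0$ on $(t_1,t_2)$ and $\dot I(t_1)=\dot I(t_2)=0$.

Suppose there are. At a zero of $\dot I$ we have $\ddot I=-\beta I(1-I)\dot x$, and $\dot x\ne0$ because the trajectory is nonconstant. Hence $\dot x(t_1)<0<\dot x(t_2)$. At the first zero $s\in(t_1,t_2)$ of $\dot x$ we must have $\ddot x(s)\ge0$. But $\dot I(s)>0$ forces $x(s)<p\le x^0$. Lemma 4(a) then gives $\ddot x(s)=\partial_If\cdot\dot I(s)<0$, a contradiction.

It follows that $I(t)$ is eventually monotone and has a limit $I_\infty$. If $I_\infty=0$, then $\dot x=f(x,0)+o(1)$, and (4) gives $x\to x^0$. If $I_\infty>0$, the $\omega$-limit set is invariant and lies in $\{I=I_\infty\}$, so $\dot I=0$ on it. This determines $x$. The limit set is therefore a single point, which is an SLE.

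(iii) We have $F(0^+)=\infty$, $F(p)\ge0$, and $F(x_-)<0$ for some $x_-\in(0,p)$. The zeros in $(0,x_-)$ have odd total multiplicity, and there is another zero in $(x_-,p]$. By Lemma 3, $(0,x_-)$ contains exactly one zero $x_1$, and $F'(x_1)<0$. It gives the largest prevalence because $\iota$ is decreasing. If $\sigma<\sigma^{\rm TH}$, then $F(p)>0$, and the same count leaves exactly one further zero $x_2$, with $F'(x_2)>0$.

At an endemic SLE, the Jacobian in the variables $(x,I)$ is
$$\mathcal J=\begin{bmatrix}\partial_xf&\partial_If\\-\beta I(1-I)&-\beta(1-x)I\end{bmatrix}.$$
As in the proof of [13, Theorem 3], its determinant reduces to a derivative along the endemic branch. Using $\iota'=-(1-I)/(1-x)$ and (6),
$$\det\mathcal J=-\beta(1-x)I\,(\partial_xf+\iota'\partial_If)=-\beta x(1-x)^2I\,F'(x).$$
So $x_2$ gives a saddle. At $x_1$ the determinant is positive, and both off-diagonal entries are negative by Lemma 4(a). The eigenvalues are therefore real, and the diagonal entries have a positive product. One diagonal entry is negative, so the trace is negative and $(x_1,I_1)$ is a stable node.

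On the side $x=x_1$ of $[0,x_1]\times[I_1,1]$ we have $\dot x\le0$ by Lemma 4(a). On the side $I=I_1$ we have $\dot I\ge0$. This rectangle is thus positively invariant. It contains only one SLE, which attracts it by (ii). For $\sigma<\sigma^{\rm TH}$, $\mathbf z^0$ is LAS by Lemma 2.

(iv) Now $x^0=p$, and $F(x)=F_m(p-x)^m(1+o(1))$ as $x\uparrow p$, with $F_m\ne0$. Here $F_1=\kappa_1$ and $F_2=\kappa_2/(2q^2)$. If $m=3$, then (8) shows that $F''>0$ on $(0,p)$, so $F_3>0$. The stated stability condition is therefore $F_m>0$.

Write $\dot I=\beta I(1-I)(\xi(I)-x)$, where $\xi(I)=1-q/(1-I)$ is the inverse of $\iota$. Since $p-\xi(I)=qI/(1-I)$ and $\ell'(L(p))=-pq$, equation (6) gives
$$f(\xi(I),I)=pq^{m+1}F_mI^m(1+o(1))\qquad(I\downarrow0).$$

The eigenvalues at $\mathbf z^0$ are $0$ and $-\nu:=\partial_xf(p,0)\le-1/2$, and the stable direction is the $x$-axis. By the center manifold theorem [16], there is a locally invariant $C^2$ curve $x=\varphi(I)$ through $\mathbf z^0$. For $y=x-\varphi(I)$,
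$$\dot y=f(\varphi+y,I)-\varphi'\,\beta I(1-I)(\xi-\varphi-y).$$
The right side vanishes at $y=0$, and its $y$-derivative at $\mathbf z^0$ is $-\nu$. Hence $|y(t)|\le|y(0)|e^{-\nu t/2}$ as long as the trajectory stays near $\mathbf z^0$. Setting $y=0$ and applying the mean value theorem gives
$$\varphi'\,\beta I(1-I)(\xi-\varphi)=f(\xi,I)+(\nu+o(1))(\xi-\varphi).$$
So $\xi-\varphi=-(1+o(1))f(\xi,I)/\nu$, and
$$\dot I=-\Lambda I^{m+1}(1+o(1))-\beta I(1-I)y,\qquad\Lambda:=\beta pq^{m+1}F_m/\nu,\tag{12}$$
where the $o(1)$ term depends only on $I$.

If $\Lambda<0$, trajectories with $y=0$ and arbitrarily small $I(0)>0$ leave a fixed neighborhood, so $\mathbf z^0$ is unstable.

Let $\Lambda>0$. Near $\mathbf z^0$, the function $\tilde I=I\exp(-\beta\int_0^t|y|)$ satisfies $\dot{\tilde I}\le-\Lambda\tilde I^{m+1}/2$, and $I\le\tilde I\,e^{2\beta|y(0)|/\nu}$. Trajectories that start close to $\mathbf z^0$ therefore stay close and converge. Along any trajectory with $I>0$ that tends to $\mathbf z^0$, (12) shows that $I^{-m}\exp\big(m\beta\int_t^\infty(1-I)y\big)$ has derivative $m\Lambda+o(1)$. Hence $t^{1/m}I(t)\to(m\Lambda)^{-1/m}$.

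(v) This follows from Lemma 2. ∎

Unless both $c<a$ and $d>b$, one explicit inequality decides whether the local threshold is also the global one.

**Corollary 1.** *In the setting of Theorem 1, $\kappa_1<0$ implies $\sigma^{\rm ER}<\sigma^{\rm TH}$. If $c\ge a$ or $d\le b$, then $\mathbf z^0$ is GAS for all $\sigma\in[0,\sigma^{\rm TH}]$ if and only if $\kappa_1\ge0$.*

*Proof.* Take $\sigma=\sigma^{\rm TH}$, so that $F(p)=0$. If $\kappa_1<0$, then $F<0$ just to the left of $p$, so $\sigma^{\rm ER}<\sigma^{\rm TH}$.

Now let $\kappa_1\ge0$. If $c\ge a$, then $F$ is strictly convex by (8), and hence positive on $(0,p)$. If $c<a$ and $d\le b$, then $k\le0$, and Lemma 4(a) with (6) again gives $F>0$ on $(0,p)$. In both cases $p$ is the only maximizer in (7), and Theorem 1(i) applies. ∎

### B. GAS of $\mathbf z^0$ on a network

For (3), define $\sigma^{\rm ER}=\sup\{\sigma\ge0:\hat I=0\}$. This number does not depend on the learning rates $\eta_i$. Case (C4) below shows that it agrees with (7) when $n=1$.

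**Theorem 2.** *Consider (3) with $1<\mathcal R_0<2$. Then $0<\sigma^{\rm ER}\le\sigma^{\rm TH}$, and for each $\sigma$ the following are equivalent:*

*(a) $\mathbf z^0$ is GAS for every $r\in[0,1]^n$;*

*(b) there is no endemic SLE for any $r\in\{0,1\}^n$;*

*(c) $\hat I=0$.*

*They hold for $\sigma<\sigma^{\rm ER}$ and fail for $\sigma>\sigma^{\rm ER}$. They are also equivalent to GAS under full reporting in each of these cases:*

- *(C1) $k_i(x_i^0)\ge0$ for all $i$;*
- *(C2) $k_i\le0$ on $[0,x_i^0]$ for all $i$;*
- *(C3) all communities have the same payoffs, and $c\ge a$ or $d\le b$;*
- *(C4) all communities have the same payoffs, and either $M$ has equal rows or $D^{-1}B$ has equal row sums.*

*If $c_i\le a_i$ and $d_i\le b_i$ for all $i$, then (a)–(c) hold exactly when $\sigma\le\sigma^{\rm TH}$.*

*Proof.* Clearly (a) implies (b). Proposition 1(a) shows that (b) implies (c), and Proposition 1(c) shows that (c) implies (a). The threshold property holds because $\hat I$ is nondecreasing in $\sigma$. Lemma 2 gives $\sigma^{\rm ER}\le\sigma^{\rm TH}$.

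As $\sigma\to0$, all zeros of $f_i(\cdot,J)$ tend to $1/2$, uniformly in $J$. Hence $\rho(K(\hat x))\to\mathcal R_0/2<1$. By Proposition 1(a), $\hat I=0$ for small $\sigma$, so $\sigma^{\rm ER}>0$.

For full reporting, we must show that $\hat I\ne0$ rules out GAS. It suffices to prove that either $(\hat x,\hat I)$ is an SLE for $r=\mathbf 1$, or $\hat x=x^0$. Indeed, the second alternative gives $\mathcal R(\sigma)>1$ by Proposition 1(a), so $\mathbf z^0$ is unstable. Put $\hat J=M\hat I$.

Under (C1), $f_i(x_i^0,\hat J_i)\le0$. The least zero of $f_i(\cdot,\hat J_i)$ is then at most $x_i^0$, so it equals $\hat x_i$. This is the first alternative. Under (C2), Lemma 4(a) gives $\hat x=x^0$.

Under (C3), the affine function $k$ satisfies $k(1)\ge0$ or $k(0)\le0$. If $k(x^0)<0$, either inequality forces $k\le0$ on $[0,x^0]$. So (C1) or (C2) holds.

Under (C4), all $\hat J_i$ are equal. This is immediate if $M$ has equal rows. If $D^{-1}B$ has equal row sums, it holds because $\Psi$ maps multiples of $\mathbf 1$ to multiples of $\mathbf 1$. All $\hat x_i$ therefore have a common value. If it is below $x_i^0$ we have the first alternative, and otherwise the second.

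Finally, if $c_i\le a_i$ and $d_i\le b_i$ for all $i$, then (C2) holds for every $\sigma$. Thus $\hat I\ne0$ implies $\sigma>\sigma^{\rm TH}$, and the converse follows from $\sigma^{\rm ER}\le\sigma^{\rm TH}$. ∎

Equal rows of $M$ describe a single public report of prevalence. With common payoffs and such a report, the criterion is exact under full reporting on every strongly connected contact network.

### C. Extinction in a finite population

For $N$ individuals, let $\mathbf z^N=(x,I)$ be the Markov chain on $\{0,\frac1N,\dots,1\}^2$ with the following jumps.

| Jump | Rate |
|---|---|
| $I\to I+1/N$ | $N\beta(1-x)I(1-I)$ |
| $I\to I-1/N$ | $N\gamma I$ |
| $x\to x+1/N$ | $N(1-x)\,\ell(\sigma\Delta\mathcal U)$ |
| $x\to x-1/N$ | $Nx\,(1-\ell(\sigma\Delta\mathcal U))$ |

Its drift is (2). Let $\tau_N$ be the time at which it reaches the absorbing set $\{I=0\}$.

**Theorem 3.** *Assume the hypotheses of Theorem 1, and let $N\to\infty$.*

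*(i) If $\sigma<\sigma^{\rm ER}$ and the initial prevalence is bounded away from zero, then $\tau_N/\ln N\to1/\lambda$ in probability, where $\lambda=\gamma-\beta(1-x^0)>0$.*

*(ii) If $\sigma>\sigma^{\rm ER}$ and $\mathbf z^N(0)=(0,1)$, then $\mathbb P(\tau_N>e^{\alpha N})\to1$ for some $\alpha>0$.*

*Proof.* See the Appendix. ∎

## VI. Illustrative Examples

We use $\beta=0.75$ and $\gamma=0.45$, as in Table I of [13], so $p=0.4$. All values below come from the formulas and involve no simulation.

**Example 1 (equal thresholds).** That table has $a=0.3$, $b=0.2$, $c=0.1$ and $d=-0.2$. Here $d\le b$ and $\kappa_1>0$. By Corollary 1, $\mathbf z^0$ is GAS exactly for $\sigma\le\sigma^{\rm TH}\approx1.6894$. At the threshold, the infection decays like $1/t$.

**Example 2 (an arbitrarily large gap).** Keep $a$ and $b$, and take $c=-3\theta$ and $d=2\theta$ with $\theta>0$. At high prevalence, distancing now pays only if enough others do it too. The hypotheses of [13, Theorem 1] hold, and $\sigma^{\rm TH}$ is unchanged. Also $\kappa_1=25/6+\sigma^{\rm TH}/2>0$, so $\mathbf z^0$ is LAS even at $\sigma^{\rm TH}$. However, evaluating (7) at $x=0.1$ gives
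$$\sigma^{\rm ER}\le\frac{\ln9}{0.14+\theta/2}\longrightarrow0\qquad(\theta\to\infty).$$
For $\theta=10$, the system is bistable throughout $0.43\le\sigma<\sigma^{\rm TH}$. The payoff condition in Corollary 1 therefore cannot be dropped.

**Example 3 (reporting can matter).** Let $n=2$, $\beta_{ij}=\beta/2$, $\gamma_i=\gamma$, $M_{ij}=1/2$ and $\eta_i=1$. Take $\Delta\mathcal U_1(x,J)=1+\theta J$ and $\Delta\mathcal U_2(x,J)=1-\theta J$ with $\theta>0$, so that $\sigma^{\rm TH}=\ln1.5$.

If $\sigma(1+0.1\theta)\ge\ln5$, then $u_1(0.1)\le1/6$ and $u_2(0.1)\le1/2$. This gives $\Psi(0.1\cdot\mathbf 1)\ge0.1\cdot\mathbf 1$. By (9), $\sigma^{\rm ER}\le\ln5/(1+0.1\theta)$, which tends to $0$ as $\theta\to\infty$.

Under full reporting, however, $\mathbf z^0$ is GAS for all $\sigma\le\sigma^{\rm TH}$. To see this, note that for all real $s$,
$$\ell(\sigma+s)+\ell(\sigma-s)=1-\frac{\sinh\sigma}{\cosh\sigma+\cosh s}\ge2\ell(\sigma)\ge2p .$$
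Hence $x_1+x_2\ge2p$ on the set $\Omega$ from the proof of Proposition 1. The difference $I_1-I_2$ decays at rate at least $\gamma$, so $I_1=I_2$ on $\Omega$. Thus $\dot I_1\le-\gamma I_1^2$ there, which forces $I=0$ on $\Omega$. GAS follows as in Proposition 1(c). Some condition such as (C1)–(C4) is therefore needed for exactness under full reporting.

## VII. Conclusions and Future Work

For $1<\mathcal R_0<2$ and $a,b>0$, we determined exactly when logit learning eradicates an SIS epidemic from every initial state. The local threshold $\sigma^{\rm TH}$ depends on the payoffs only through the disease-free game. The eradication threshold $\sigma^{\rm ER}$ also depends on the incentives during an outbreak, and it can be far smaller. It extends to networks as the exact threshold under all levels of under-reporting. In a single finite population that starts infected and defecting, it separates fast from slow extinction.

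Three questions are not settled here. One is the exact criterion under full reporting for networks outside (C1)–(C4). Another is the form of the persistent dynamics above $\sigma^{\rm TH}$. The third is the order of $\tau_N$ at $\sigma=\sigma^{\rm ER}$.

## Appendix

**Proof of Lemma 2.** The matrix $A=D\,K(x^0)-D$ is irreducible and has nonnegative off-diagonal entries. Its rightmost eigenvalue $\mu$ is therefore real and has a positive left eigenvector $v$. If $w$ is the right Perron vector of $K(x^0)$, then $\mu\,v^\top w=(\mathcal R(\sigma)-1)\,v^\top Dw$. So $\mu$ has the sign of $\mathcal R(\sigma)-1$.

The Jacobian at $\mathbf z^0$ is block triangular. Its diagonal blocks are $A$ and $\operatorname{diag}(\eta_i\partial_xf_i(x_i^0,0))$, and the latter has negative diagonal entries by (4). This proves LAS when $\mu<0$.

For $\mu>0$ we use a version of the average Lyapunov function method [17]. Put $V=v^\top I$ and $E=\sum_i|x_i-x_i^0|/\eta_i$. We have
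$$\dot I_i-(AI)_i=\sum_j\beta_{ij}\big[x_j^0-x_j-I_i(1-x_j)\big]I_j,$$
and $f_i$ is Lipschitz in its second argument. Together with (4), this gives constants $C_1,C_2>0$ such that, almost everywhere,
$$\dot V\ge V\big(\mu-C_1\|x-x^0\|-C_1V\big),\qquad\dot E\le-\tfrac12\|x-x^0\|+C_2V .$$
The function $W=Ve^{-2C_1E}$ then satisfies $\dot W\ge W\big(\mu-C_1(1+2C_2)V\big)$. Since $E$ is bounded, $W$, $V$ and $\|I\|$ are comparable, and (5) follows. Comparison with the logistic equation gives $\liminf W\ge\mu/C$ whenever $I(0)\ne0$. This proves persistence and instability. ∎

**Proof of Theorem 3.** The corresponding dichotomy without behavior is classical [18]. We combine our deterministic results with the standard birth–death comparison and an exit-time argument as in [19].

The chain has jumps of size $1/N$, total rate $O(N)$ and Lipschitz drift. For such chains, [20, Theorem 4.2] gives the following. For all $T,\epsilon>0$ there is $\alpha_0>0$ such that, from every initial state,
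$$\mathbb P\Big(\sup_{t\le T}\|\mathbf z^N(t)-\Phi_t(\mathbf z^N(0))\|>\epsilon\Big)\le4e^{-\alpha_0N}.\tag{13}$$

(i) Choose $\epsilon>0$ so small that $\lambda_\pm=\lambda\pm2\beta\epsilon$ lie in $(0,\gamma)$. Since $\hat I=0$, Proposition 1(c) gives $T>0$ such that $\Phi_t(\Gamma)$ lies within $\epsilon$ of $\mathbf z^0$ for all $t\ge T$. Apply (13) and the Markov property on the intervals $[jT,(j+2)T]$ for $0\le j\le N$. With probability tending to one, the chain stays within $2\epsilon$ of $\mathbf z^0$ throughout $[T,NT]$. Since $\dot I\ge-\gamma I$ in (2), (13) also shows that the number infected at time $T$ is of order $N$, with probability tending to one.

While the chain is within $2\epsilon$ of $\mathbf z^0$, the infection rate per infected individual lies in $[\gamma-\lambda_+,\gamma-\lambda_-]$. From time $T$ until the chain leaves this neighborhood, the number infected can therefore be coupled between two linear birth–death processes. These have the same initial value, death rate $\gamma$, and birth rates $\gamma-\lambda_\pm$.

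In these processes, one line of descent survives for time $t$ with probability
$$\frac{\lambda_\pm e^{-\lambda_\pm t}}{\gamma-(\gamma-\lambda_\pm)e^{-\lambda_\pm t}}\in\Big[\frac{\lambda_\pm}\gamma e^{-\lambda_\pm t},\;e^{-\lambda_\pm t}\Big].$$
The lines are independent and their number is of order $N$. Hence the two extinction times, divided by $\ln N$, tend to $1/\lambda_\pm$ in probability. Letting $\epsilon\to0$ proves (i).

(ii) We construct a compact set $Q\subset\Gamma\cap\{I>0\}$ containing $(0,1)$, and $T,\epsilon>0$, such that every point of $\Gamma$ within $\epsilon$ of $\Phi_T(Q)$ belongs to $Q$.

If $\sigma\le\sigma^{\rm TH}$, let $Q$ consist of $(0,1)$ and a small closed ball around the node $(x_1,I_1)$. By Theorem 1(iii), $Q$ is a compact subset of the basin of this node. It is therefore attracted uniformly, and any large $T$ works.

If $\sigma>\sigma^{\rm TH}$, let $Q=\{W\ge w_0\}$ with $0<w_0<\min\{\mu/C,W(0,1)\}$. By (5), the minimum of $W$ on $\Phi_1(Q)$ exceeds $w_0$, so $T=1$ works.

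By (13) and the Markov property, the chain is in $Q$ at all the times $T,2T,\dots,jT$ with probability at least $1-4je^{-\alpha_0N}$. On that event $\tau_N>jT$, because $\{I=0\}$ is absorbing. Taking $j=\lceil e^{\alpha_0N/2}/T\rceil$ proves (ii) with $\alpha=\alpha_0/2$. ∎
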